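# Exponential lower bounds for proximal point algorithms for metrically regular mappings

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how far the condition $\theta<1/2$ in the convergence theorem of Matsushita and Xu can be weakened. Here $\theta$ is the product of a regularity constant of $T:\mathbb{R}^n\to2^{\mathbb{R}^m}$ and a Lipschitz constant of the mappings $g_k$ in the subproblems**

$$0\in g_k(y)-g_k(x_k)+T(y).$$

**We consider methods that access $T$ only through these subproblems, choose $x_k$ freely, and receive all solutions $y$. Their task is to reduce a bound on the distance to $T^{-1}(0)$ by a fixed factor. In Euclidean spaces, with varying $g_k$ not known in advance, the worst-case deterministic cost is independent of $n$ if and only if $\theta<1/2$, and is exponential in $n$ for $1/2<\theta<1$. In the maximum norm, the deterministic exponential bound holds even for $g_k=I$. For $\theta\ge0.95$ we prove a Euclidean exponential bound for randomized methods, with one smooth, fully known $g$ and $m=O(n\log n)$.**

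## I. Introduction

This paper concerns the cost of solving the inclusion

$$0\in T(x), \tag{I.1}$$

where $T:\mathbb{R}^n\to2^{\mathbb{R}^m}$ is metrically regular. The proximal point algorithm of Martinet [10] and Rockafellar [16] was extended to such mappings by Aragón Artacho, Dontchev and Geoffroy [1]. Matsushita and Xu [11] then studied the relaxed iteration

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad 0\le\alpha_k\le\bar\alpha<1, \tag{I.2}$$

where $g_k$ is $\lambda$-Lipschitz and $y_k$ solves

$$0\in g_k(y_k)-g_k(x_k)+T(y_k). \tag{I.3}$$

Let $\kappa$ be a regularity constant of $T$ and put $\theta=\kappa\lambda$. For $\theta<1/2$, their theorem provides, from each starting point near a solution, *some* choice of the $y_k$ for which (I.2) converges. In this range it suffices to take $\alpha_k=0$ and a solution nearest to $x_k$, as in the method of Rashid, Wang and Li [15].

Without relaxation the constant $1/2$ is clearly sharp, since $T(x)=-2x$ and $g_k=I$ give $y_k=-x_k$. Relaxation removes this obstruction. In the Euclidean norm, if $T^{-1}$ is single valued and $\kappa$-Lipschitz, then (I.2) with $\alpha_k=\theta^2$ converges with ratio $\theta$ for every $\theta<1$ (Lemma 2.2). The same gain of a factor two is known for cohypomonotone mappings [3] and under a weak Minty condition [6]. The tightness examples in [6], [7] concern particular iterations. One may therefore hope that a better rule for choosing $y_k$ and $x_{k+1}$ remains efficient up to $\theta=1$ under metric regularity alone.

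We show that this is false, even for methods that receive the whole solution set of every subproblem. The task is to reduce a bound on the distance to $T^{-1}(0)$ from $2$ to $1/20$, with access to $T$ only through (I.3).

1. In Euclidean spaces, with varying $g_k$ not known in advance, the deterministic cost is bounded independently of $n$ for $\theta<1/2$. It is at least linear in $n$ for $\theta=1/2$, and exponential for $1/2<\theta<1$ (Theorem 3.1).
2. In the maximum norm, the deterministic cost is exponential for $1/2<\theta<1$ even with the classical choice $g_k=I$ (Theorem 3.2).
3. In Euclidean spaces, there is one smooth, fully known $g$, with $m=O(n\log n)$, for which randomized methods need exponentially many subproblems at $\theta=0.95$ (Theorem 4.1). No fixed $g$ has this property at $\theta=0.52$ (Theorem 4.2). We do not determine the threshold between these two values.

All our examples are globally metrically regular. In the Euclidean ones, sequences satisfying (I.2) and (I.3) and converging with ratio $\theta$ exist from every starting point. The difficulty lies entirely in selecting one.

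Exponential oracle bounds are known for other problems, such as Brouwer fixed points [8] and Goldstein stationarity [4], [9]. We use the standard device of fixing the answers first and constructing the problem afterwards [13]. Our construction gives $T^{-1}$ so many branches that each queried subproblem is solved by exactly the points outside an open unit ball (in Theorem 3.2, by the points of a half-space). We know of no earlier lower bound for (I.3) that covers arbitrary selection rules.

## II. Preliminaries

Norms are Euclidean unless stated otherwise, and $B_r(a)$ is the closed ball with center $a$ and radius $r$. Dividing $T$ and $g_k$ by $\lambda$, we assume that every $g_k$ is 1-Lipschitz, with $g_k(0)=0$. For $0<\theta<1$, we call $T$ *$\theta$-regular* if its graph is nonempty and closed and

$$d(x,T^{-1}(v))\le\theta\,d(v,T(x))\quad\text{for all }x,v.$$

Given a 1-Lipschitz mapping $g$, we write

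$$S=T^{-1}(0),\qquad J(x)=\{y:g(x)-g(y)\in T(y)\},\qquad h(x)=d(x,J(x)).$$

For $g=g_k$ we write $J_k$ and $h_k$. We also put

$$E(x)=\{y:\|y-x\|\ge1\}.$$

The first lemma is the usual consequence of the set-valued contraction principle [12], [5]. It holds for arbitrary norms.

**Lemma 2.1:** *Let $T$ be $\theta$-regular and $v\in T(z)$. Then, for every $x$,*

$$d(z,J(x))\le\frac{\theta}{1-\theta}\|g(x)-g(z)-v\|. \tag{II.1}$$

*Moreover, $d(y,S)\le\theta\|y-x\|$ for $y\in J(x)$, and*

$$(1-\theta)h(x)\le d(x,S)\le(1+\theta)h(x). \tag{II.2}$$

*Proof:* Let $z_0=z$, and let $z_{i+1}$ be a point of $T^{-1}(g(x)-g(z_i))$ nearest to $z_i$. The first step has length at most $\theta\|g(x)-g(z)-v\|$, and each later step is at most $\theta$ times the preceding one. The limit lies in $J(x)$, which proves (II.1). Taking $v=0$ and $z\in S$ nearest to $x$ gives the left side of (II.2). For $y\in J(x)$, regularity gives $d(y,S)\le\theta\|g(x)-g(y)\|$, and the remaining claims follow. ■

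All our examples are built with the next lemma.

**Lemma 2.2:** *For arbitrary norms, let $\mathcal F$ be a nonempty family of $\theta$-Lipschitz mappings from $\mathbb{R}^m$ to $\mathbb{R}^n$, and define $T$ by*

$$T^{-1}(v)=\operatorname{cl}\{f(v):f\in\mathcal F\}.$$

*Let $y_f(x)$ be the fixed point of the contraction $y\mapsto f(g(x)-g(y))$.*

*(i) $T$ is $\theta$-regular, and $J(x)=\operatorname{cl}\{y_f(x):f\in\mathcal F\}$.*

*(ii) Suppose that $\mathbb{R}^n$ is Euclidean. Fix $f\in\mathcal F$, take $\alpha_k=\theta^2$, and let $y_k=y_f(x_k)$ for $g=g_k$. Then (I.2) satisfies $\|x_{k+1}-f(0)\|\le\theta\|x_k-f(0)\|$.*

*Proof:* The function $d(x,T^{-1}(v))$ is 1-Lipschitz in $x$ and $\theta$-Lipschitz in $v$, and it vanishes exactly on the graph of $T$. Hence $T$ is $\theta$-regular. The closed set $J(x)$ contains every $y_f(x)$. The converse inclusion in (i) follows from

$$(1-\theta)\|y-y_f(x)\|\le\|y-f(g(x)-g(y))\|.$$

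For (ii), put $\bar x=f(0)$. Then $\|y_k-\bar x\|\le\theta\|x_k-y_k\|$, and the claim follows from the identity

$$\|x_{k+1}-\bar x\|^2=\theta^2\|x_k-\bar x\|^2+(1-\theta^2)\bigl(\|y_k-\bar x\|^2-\theta^2\|x_k-y_k\|^2\bigr).\qquad■$$

We also use the following standard facts [2], [17].

- (F1) If $z$ is a unit vector and $w$ is uniform on the unit sphere, then $|\langle w,z\rangle|>\eta$ has probability at most $2e^{-n\eta^2/2}$.
- (F2) A subset of $B_R(0)$ has a $\rho$-net with at most $(1+2R/\rho)^n$ points. The norm of a symmetric matrix $A$ is at most twice the maximum of $|\langle Ab,b\rangle|$ over a $1/4$-net of the unit sphere.
- (F3) An average of $M$ independent variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-Mt^2/2}$. If each variable is instead dominated in absolute value by the square of an $N(0,2)$ variable, the bound is $2e^{-c(t)M}$ with $c(t)>0$.

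## III. Lower bound theorem

We first specify the methods under consideration. A method knows $n$ and $\theta$, and is promised that $T$ is $\theta$-regular with $d(0,S)\le2$. It may make two kinds of queries.

- Its $k$th *subproblem query*, $k=0,1,\dots$, names any point $x_k$ and returns the whole set $J_k(x_k)$.
- An *evaluation query* returns $g_k(z)$, for any $z$ and any $k$ for which $x_k$ has already been named.

Computation between queries is unrestricted. The method *succeeds* if its output $\hat x$ satisfies $d(\hat x,S)<1/20$. This model includes (I.2) with any rule that chooses $y_k$ and $\alpha_k$ from these data, as well as inertial, anchored and search variants.

Let $N(n,\theta)$ be the least number of queries with which a deterministic method succeeds for all such $T:\mathbb{R}^n\to2^{\mathbb{R}^n}$ and all sequences $\{g_k\}$.

**Theorem 3.1:** *(i) If $\theta<1/2$, then $N(n,\theta)$ is bounded independently of $n$.*

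*(ii) If $\theta=1/2$, then $N(n,\theta)>n/2-2$.*

*(iii) If $1/2<\theta<1$, there are $c,C>0$, depending only on $\theta$, such that $e^{cn}\le N(n,\theta)\le e^{Cn}$ for all large $n$.*

*Proof:* We begin with the upper bounds, which hold for arbitrary norms. If $x_{k+1}$ is a point of $J_k(x_k)$ nearest to $x_k$, Lemma 2.1 gives

$$d(x_{k+1},S)\le\frac{\theta}{1-\theta}\,d(x_k,S).$$

This proves (i). For any $\theta<1$, query all points of a $\rho$-net of $B_2(0)$, with $\rho=(1-\theta)/50$, and output the point with the smallest $h_k(x_k)$. By (II.2), its distance to $S$ is at most $(1+\theta)\rho/(1-\theta)<1/20$. By (F2), this proves the upper bound in (iii).

For the lower bounds, take a method with at most $N$ queries and put $K=N+2$. We answer each subproblem query by $E(x_k)$, and each evaluation query by a formula given below. Let $P$ consist of $0$, the queried points and the output, so that $|P|\le K$. Extend the list of subproblem points to $x_0,\dots,x_{K-1}$ by appending $\hat x$ and copies of $0$.

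It suffices to construct $T$ and $g_0,\dots,g_{K-1}$ that agree with the evaluations and satisfy

$$J_k(x_k)=E(x_k)\quad\text{for }0\le k<K. \tag{III.1}$$

The method then makes the same queries on this problem. By (II.2), $d(0,S)\le2$ and $d(\hat x,S)\ge1-\theta$. Since $N(n,\theta)$ is nondecreasing in $\theta$, we may assume $\theta\le0.95$, and so the method fails.

For each $j<K$ and each $y\in E(x_j)$ we shall choose a unit vector $w$ and put into $\mathcal F$ the mapping

$$f(v)=y+\theta\|v-g_j(x_j)+g_j(y)\|\,w. \tag{III.2}$$

Its fixed point in the $j$th subproblem is $y$. In the $k$th subproblem it has the form $y'=y+\tau w$ with $\tau\ge0$. Write $u=y-x_j$ and $u'=y'-x_k$. By Lemma 2.2, (III.1) follows once we show that $\|u'\|\ge1$ for $k\ne j$.

*Proof of (ii).* Suppose $K\le n/2$, and fix orthonormal vectors $a_0,\dots,a_{K-1}$. Answer evaluations by $(\|z-x_k\|-\|x_k\|)a_k$. After the run, let $\Pi$ be the orthogonal projection onto the span of $P$, and choose orthonormal vectors $w_0,\dots,w_{K-1}$ orthogonal to $P$. Define

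$$G_k(u)=\|\Pi u\|a_k-\sum_{i\ne k}|\langle u,w_i\rangle|a_i,\qquad g_k(z)=G_k(z-x_k)-G_k(-x_k).$$

These mappings agree with the evaluations and are 1-Lipschitz by Bessel's inequality.

In (III.2) take $w=\pm w_j$ with $\langle u,w\rangle\ge0$. Then $\langle u',w\rangle\ge\tau$. The coordinate along $a_j$ gives

$$\tau=\tfrac12\|G_j(u)-G_k(u')\|\ge\tfrac12(\|\Pi u\|+\tau).$$

Thus $\tau\ge\|\Pi u\|$, and

$$\|u'\|^2\ge\|u-\Pi u+\tau w\|^2\ge\|u\|^2-\|\Pi u\|^2+\tau^2\ge1.$$

*Proof of the lower bound in (iii).* We replace orthogonality by near orthogonality. Choose $\mu<1$ with $\mu\theta>1/2$, and put $L=\mu\theta/(1-\mu\theta)>1$. Choose $\beta\in(0,1)$ with $\mu^2(1+\beta^2)<1$. Then choose $\varepsilon\in(0,\beta/3)$ so small that

$$\mu^2(1+\varepsilon)(1+\varepsilon+\beta^2)\le1,\qquad L^2(s-3\varepsilon)^2\ge s^2+\varepsilon\quad(\beta\le s\le1). \tag{III.3}$$

Put $\eta=\varepsilon^3/4$, so that $24\eta\le\varepsilon$. Suppose that $K\le e^{\eta^2n/5}$ and $n$ is large.

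By (F1) we can successively choose unit vectors $a_0,\dots,a_{K-1}$ with $|\langle a_i,a_j\rangle|\le\eta$ for $i\ne j$. Answer evaluations by

$$\mu\bigl(\min\{1,\|z-x_k\|\}-\min\{1,\|x_k\|\}\bigr)a_k.$$

After the run, let $D$ be the set of normalized differences of distinct points of $P$. Since $2(K^2+K)e^{-n\eta^2/2}<1$, (F1) also provides unit vectors $w_0,\dots,w_{K-1}$ with

$$|\langle w_i,w_j\rangle|\le\eta\quad(i\ne j),\qquad|\langle w_i,z\rangle|\le\eta\quad(z\in D).$$

Consider the norm $\nu(u)=\max\{\beta\|u\|,\ \max_{z\in D}|\langle u,z\rangle|\}$. For $\|u\|\le1$ put

$$G_k(u)=\nu(u)a_k-\sum_{i\ne k}\bigl(|\langle u,w_i\rangle|-\varepsilon\bigr)_+a_i,$$

and for $\|u\|>1$ put $G_k(u)=G_k(u/\|u\|)$. Let

$$g_k(z)=\mu\bigl(G_k(z-x_k)-G_k(-x_k)\bigr).$$

For $z\in P$ we have $G_k(z-x_k)=\min\{1,\|z-x_k\|\}a_k$, so $g_k$ agrees with the evaluations.

We check the Lipschitz constant. The Gram matrix of $r$ unit vectors with mutual inner products in $[-\eta,\eta]$ has norm at most $1+(r-1)\eta$. Hence the number $r$ of nonzero terms in the sum defining $G_k(u)$ satisfies $r\varepsilon^2\le1+r\eta$, which gives $r\le2/\varepsilon^2$. For $u_1,u_2\in B_1(0)$, let $A$ be the set of indices of the terms that are nonzero at either point. Then $|A|\eta\le\varepsilon$. With $b=u_1-u_2$, two applications of the Gram bound give

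$$\begin{aligned}\|G_k(u_1)-G_k(u_2)\|^2&\le(1+\varepsilon)\Bigl(\nu(b)^2+\sum_{i\in A}\langle b,w_i\rangle^2\Bigr)\\&\le(1+\varepsilon)(1+\varepsilon+\beta^2)\|b\|^2.\end{aligned}$$

Projection onto $B_1(0)$ is nonexpansive. By (III.3), $g_k$ is therefore 1-Lipschitz, and $\|\mu G_k\|\le1$ everywhere.

In (III.2), let $p$ be a point of $P$ nearest to $y$, and take $w=\pm w_j$ with $\langle y-p,w\rangle\ge0$. We have

$$\tau=\mu\theta\|G_j(u)-G_k(u')\|\le2.$$

Suppose that $\|u'\|<1$. Then $\|y-x_k\|\le3$ and $\|p-x_k\|\le6$, so

$$\langle y-x_k,w\rangle\ge-6\eta,\qquad\langle u',w\rangle\ge\tau-6\eta.$$

Put $s=\nu(u/\|u\|)\in[\beta,1]$. The bound on the number of nonzero terms yields

$$\langle G_j(u),a_j\rangle\ge s-\frac\varepsilon2,\qquad-\langle G_k(u'),a_j\rangle\ge(\tau-6\eta-\varepsilon)-\eta-\frac\varepsilon2.$$

Therefore $\tau\ge\mu\theta(s+\tau-3\varepsilon)$, that is, $\tau\ge L(s-3\varepsilon)$.

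Finally, $y-x_k=u+(x_j-x_k)$, where $x_j-x_k$ is zero or a multiple of an element of $D$. Hence $\|y-x_k\|^2\ge\|u\|^2(1-s^2)\ge1-s^2$. By (III.3),

$$\|u'\|^2=\|y-x_k+\tau w\|^2\ge1-s^2-24\eta+L^2(s-3\varepsilon)^2\ge1.$$

This contradiction completes the proof. ■

When $g_k=I$ for all $k$, the subproblem is the classical one, with solution set $(I+T)^{-1}(x_k)$. In the maximum norm this case already has the threshold $1/2$.

**Theorem 3.2:** *Let $m=n$, let both spaces carry the maximum norm, and let $g_k=I$ for all $k$. For $1/2<\theta<1$ there is $c>0$ such that, for all large $n$, every deterministic method with at most $e^{cn}$ queries fails for some $\theta$-regular $T$ with $d(0,S)\le2$.*

*Proof:* Answer a query $x$ by the half-space

$$H(x)=\Bigl\{y:\sum_i(y_i-x_i)\ge n\Bigr\},$$

whose distance from $x$ is $1$. Define $P$ as before. By (II.2), it suffices to find a $\theta$-regular $T$ with $J=H$ on $P$.

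Put $\varepsilon=(2-1/\theta)/4$ and $r=\lfloor\varepsilon n\rfloor$. For each $\Delta\in P-P$, mark $r+1$ indices at which $\Delta$ has its largest coordinates. A sample of $r$ independent uniform indices misses them with probability at most $e^{-\varepsilon r}$. Take $c=\varepsilon^2/3$. For large $n$ we have $|P|^2e^{-\varepsilon r}<1$, so some set $A$ with $|A|\le r$ meets all the marked sets. Let $w_i=-1$ for $i\in A$ and $w_i=1$ otherwise.

Let $\mathcal F$ consist of the mappings

$$f(v)=y+\theta\|v-x+y\|_\infty\,w,\qquad x\in P,\quad y\in H(x).$$

Then $y_f(x)=y$. For $x'=x+\Delta\in P$ we have $y_f(x')=y+\tau w$, where $\tau=\theta\|\Delta-\tau w\|_\infty$. Thus $\Delta_i\le\tau(1/\theta+w_i)$ for all $i$. Since $A$ contains a marked index, at most $r$ coordinates of $\Delta$ exceed $\tau(1/\theta-1)$, and they exceed it by at most $2\tau$. It follows that

$$\frac1n\sum_i(\tau w_i-\Delta_i)\ge\tau(1-2\varepsilon)-\tau\Bigl(\frac1\theta-1+2\varepsilon\Bigr)=0.$$

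Hence $y_f(x')\in H(x')$, and Lemma 2.2 gives $J=H$ on $P$. ■

## IV. Lower bound theorem for a fixed mapping

We return to Euclidean norms. In Theorem 3.1 the mappings $g_k$ depend on the method. We now take $g_k=g$ for all $k$, give $g$ to the method in advance, and allow randomization.

**Theorem 4.1:** *There are absolute constants $c,C>0$ such that, for all large $n$, there is a real analytic 1-Lipschitz mapping $g:\mathbb{R}^n\to\mathbb{R}^m$, with $g(0)=0$ and $m\le Cn\log n$, having the following property. For every randomized method that knows $g$ and makes at most $e^{cn}$ subproblem queries, there is a $0.95$-regular $T$ with $d(0,S)\le2$ on which the method succeeds with probability at most $e^{-cn}$.*

The proof rests on an inequality for $\chi(z)=e^{-\|z\|^2}$. For vectors $u,d,\Delta$ and an even function $\phi$, put

$$\begin{aligned}Q(\phi)={}&[\phi(0)-\phi(d)]+[\phi(0)-\phi(\Delta)]\\&+[\phi(u+d)-\phi(u)-\phi(u+d-\Delta)+\phi(u-\Delta)].\end{aligned} \tag{IV.1}$$

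**Lemma 4.1:** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ with the following property. Let $p,w$ be orthonormal, $u=\rho p$ with $\rho\ge1$, and $d=\tau(p+\sqrt3w)/2$ with $\tau\ge0$. If $u'=u+d-\Delta$ satisfies*

$$\|u'\|=1,\qquad\langle u',w\rangle\ge\frac{\sqrt3}{2}\tau-\varepsilon_0,$$

*then $Q(\chi)\ge1.12\,\tau^2$.*

*Proof:* Put $s=\langle u',p\rangle$ and $t=\langle u',w\rangle$, so that $s^2+t^2\le1$. For fixed $u'$ and $d$, the terms of $Q=Q(\chi)$ that depend on $\rho$ are

$$-e^{-\rho^2}+e^{-3\tau^2/4}e^{-(\rho+\tau/2)^2}-Ae^{-(\rho+\tau/2-s)^2},$$

with $A>0$ independent of $\rho$. This expression is nondecreasing for $\rho\ge1$, because $re^{-r^2}$ decreases on $[1,\infty)$ and $s\le1$. We may thus assume $\rho=1$. Then

$$Q=2-\frac2e-e^{-\tau^2}+e^{-1-\tau-\tau^2}+Z,$$

where

$$Z=e^{-1-\tau^2+\tau s+\sqrt3\tau t}\bigl(1-e^{2s-1-\tau}\bigr).$$

We prove $Q\ge9\tau^2/8$ in two cases.

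*Case 1: $\tau\le2/3$.* Put $q=1-e^{\tau-1}\in(0,1-\tau]$ and $\zeta=2(1-s)\ge t^2$. Convexity of the exponential gives $e^{-\zeta}-(1-q)\le qe^{-\zeta/q}$. Hence

$$\begin{aligned}-e^{\tau^2}Z&=e^{\tau(s-1)+\sqrt3\tau t}\bigl(e^{-\zeta}-(1-q)\bigr)\\&\le qe^{\tau\sqrt{3\zeta}-\zeta/q}\le qe^{3q\tau^2/4}\le q+0.8q^2\tau^2.\end{aligned}$$

The last step uses $3q\tau^2/4\le1/9$ and $e^r\le1+16r/15$ on $[0,1/9]$. Since $e^\tau+e^{-\tau}\ge2+\tau^2$ and $1-e^{-\tau^2}\ge\tau^2-\tau^4/2$, we obtain

$$Q\ge\tau^2\Bigl[\Bigl(2-\frac2e\Bigr)\Bigl(1-\frac{\tau^2}2\Bigr)+e^{-\tau^2}\Bigl(\frac1e-0.8q^2\Bigr)\Bigr].$$

For $\tau\le0.45$, the first term in the bracket exceeds $1.13$, and the second is positive because $q\le1-1/e$. For $0.45\le\tau\le2/3$ we have $q<0.4231$, and the two terms exceed $0.983$ and $0.144$. In both ranges the bracket exceeds $9/8$.

*Case 2: $\tau\ge2/3$ and $t\ge\sqrt3\tau/2$.* Now $\tau\le2/\sqrt3$ and $|s|\le\sigma(\tau):=\sqrt{1-3\tau^2/4}$. Since $2\sigma(\tau)<1+\tau$,

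$$Z\ge z(\tau,s):=e^{-1+\tau^2/2+\tau s}\bigl(1-e^{2s-1-\tau}\bigr)>0.$$

Also $2-2/e+e^{-1-\tau-\tau^2}>1.294$. It therefore suffices to show that

$$z(\tau,s)\ge R(\tau):=\tfrac98\tau^2+e^{-\tau^2}-1.294.$$

The function $R$ is increasing and $R(0.8)<0$, which settles $\tau\le0.8$. For $\tau\ge0.8$ we have $\sigma(\tau)<0.8$, so $z$ increases with $\tau$. Moreover, $\log z$ is concave in $s$. On an interval $[\tau_0,\tau_1]$ with $\tau_0\ge0.8$, it is thus enough to check $z(\tau_0,\pm\sigma(\tau_0))\ge R(\tau_1)$. The following table does this, with $z$ rounded down and $R$ rounded up.

| $\tau_0$ | $\tau_1$ | $z(\tau_0,-\sigma(\tau_0))$ | $z(\tau_0,\sigma(\tau_0))$ | $R(\tau_1)$ |
|---|---|---|---|---|
| 0.8 | 1 | 0.27 | 0.27 | 0.20 |
| 1 | 1.08 | 0.34 | 0.63 | 0.33 |
| 1.08 | 1.12 | 0.42 | 0.72 | 0.41 |
| 1.12 | $2/\sqrt3$ | 0.48 | 0.72 | 0.47 |

Finally, $Q/\tau^2$ is continuous on the compact set $\{2/3\le\tau\le2,\ s^2+t^2\le1\}$. By Case 2, there is $\varepsilon_0\in(0,1/2]$ such that $Q/\tau^2\ge1.12$ on the part where $t\ge\sqrt3\tau/2-\varepsilon_0$. This constraint excludes $\tau>2$, and Case 1 covers $\tau\le2/3$. ■

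We next construct $g$, using the random Fourier features of Rahimi and Recht [14].

**Lemma 4.2:** *For all large $n$ there is a real analytic 1-Lipschitz $g:\mathbb{R}^n\to\mathbb{R}^m$, with $g(0)=0$ and $m=O(n\log n)$, having the following property. Let $y\in E(x)$ and $p=(y-x)/\|y-x\|$. For a unit vector $w\perp p$, define*

$$f(v)=y+\min\{2,\ 0.95\|v-g(x)+g(y)\|\}\,\frac{p+\sqrt3w}{2}. \tag{IV.2}$$

*Then $y_f(x')\in E(x')$ whenever $\|x'-y\|\ge3$ or $\langle x'-y,w\rangle\le\varepsilon_0$.*

*Proof:* Let $\omega_1,\dots,\omega_M$ be independent $N(0,2I)$ vectors, and put

$$\tilde\chi(z)=\frac1M\sum_i\cos\langle\omega_i,z\rangle.$$

Its expectation is $\chi(z)$. We claim that, for $\eta=10^{-6}$ and a suitable $M=O(n\log n)$, some realization satisfies

$$\|\nabla^2(\tilde\chi-\chi)(z)\|\le2\eta\quad\text{for all }z\in B_{50}(0). \tag{IV.3}$$

For a unit vector $b$, the number $\langle\nabla^2\tilde\chi(z)b,b\rangle$ is the average of the variables $-\langle\omega_i,b\rangle^2\cos\langle\omega_i,z\rangle$. By (F2) and (F3), the norm in (IV.3) is at most $\eta$ on an $n^{-2}$-net of $B_{50}(0)$, except with probability $e^{O(n\log n)-c'M}$, where $c'>0$ is absolute. By Markov's inequality, $M^{-1}\sum_i\|\omega_i\|^3=O(n^{3/2})$ with probability at least $1/2$. In that event both Hessians are $O(n^{3/2})$-Lipschitz. The claim follows for large $n$.

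Fix such a realization and define

$$\Gamma(z)=(2M)^{-1/2}\bigl(\cos\langle\omega_i,z\rangle,\ \sin\langle\omega_i,z\rangle\bigr)_{i\le M},$$

$$g(z)=\bigl(z/20,\ \sqrt{0.997}\,(\Gamma(z)-\Gamma(0))\bigr).$$

We have $\langle\Gamma(z),\Gamma(z')\rangle=\tilde\chi(z-z')/2$. Hence $\|\Gamma'(z)\|^2=\|\nabla^2\tilde\chi(0)\|/2\le1+\eta$, and $g$ is 1-Lipschitz.

The mapping $y_f$ is continuous and takes values in $B_2(y)$. This settles the case $\|x'-y\|\ge3$. Suppose that the conclusion fails at a point of the half-space $W=\{z:\langle z-y,w\rangle\le\varepsilon_0\}$. That point is not $x$, because $y_f(x)=y$. Moving from it along a ray in $W$ that avoids $x$, we find $x'\in W\setminus\{x\}$ with $\|y_f(x')-x'\|=1$.

Put $y'=y_f(x')$ and

$$u=y-x,\quad u'=y'-x',\quad d=y'-y,\quad\Delta=x'-x,\quad\tau=\|d\|.$$

Since $x'\in W$, the hypotheses of Lemma 4.1 hold. In particular $\tau\le\sqrt3<2$, so the minimum in (IV.2) is attained by its second argument. Expanding the norm gives

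$$\tau^2=0.95^2\Bigl(\frac{\|u'-u\|^2}{400}+0.997\,Q(\tilde\chi)\Bigr), \tag{IV.4}$$

where $Q(\tilde\chi)=\|\Gamma(x')-\Gamma(y')-\Gamma(x)+\Gamma(y)\|^2$. It follows that $\|u'-u\|\le22\tau$ and $\|\Delta\|\le23\tau$. All arguments in (IV.1) therefore lie in $B_{50}(0)$.

Apply (IV.3) to the three brackets in (IV.1) with $\phi=\tilde\chi-\chi$, noting that $\nabla\phi(0)=0$. Their absolute values are at most $\eta\tau^2$, $\eta\|\Delta\|^2$ and $2\eta\tau\|\Delta\|$. By Lemma 4.1,

$$Q(\tilde\chi)\ge(1.12-576\eta)\tau^2\ge1.119\,\tau^2.$$

As $0.95^2\cdot0.997\cdot1.119>1$, (IV.4) forces $\tau=0$. Then $\Delta=0$, contrary to $x'\ne x$. ■

*Proof of Theorem 4.1:* Take $g$ from Lemma 4.2. We shall choose the vectors $w$ so that $J=E$ on a random set that contains any given point with overwhelming probability.

Put $\ell=10/\varepsilon_0\ge20$ and $\delta=1/(2\ell^2)$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,2\pi)$. Define

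$$\varphi_j(z)=\xi_j+\frac{\sqrt n}{\ell}z_j,\qquad A_r(z)=\frac1n\sum_{j=1}^ne^{\mathrm ir\varphi_j(z)}\quad(r=1,2),$$

$$\Omega=\{z:|A_1(z)|\le\delta,\ |A_2(z)|\le\delta\}.$$

Applying (F3) to real and imaginary parts gives

$$\Pr(z\notin\Omega)\le8e^{-n\delta^2/4}\quad\text{for every }z\in\mathbb{R}^n. \tag{IV.5}$$

The function $A_2$ is $(2/\ell)$-Lipschitz. For an angle $\psi$, let $\Phi_\psi=\ell\operatorname{Re}(e^{-\mathrm i\psi}A_1)$. Differentiation gives

$$\|\nabla\Phi_\psi\|^2=\frac1n\sum_j\sin^2(\varphi_j-\psi)\ge\frac{1-|A_2|}{2},\qquad\|\nabla^2\Phi_\psi\|\le\frac1\ell.$$

For every pair $(x,y)$ with $y\in E(x)$ we put one mapping (IV.2) into $\mathcal F$. If $B_3(y)$ misses $\Omega$, we take any unit vector $w\perp p$. Otherwise $|A_2(y)|\le\delta+6/\ell\le1/2$, so $\|\nabla\Phi_\psi(y)\|\ge1/2$ for all $\psi$. Since $\Phi_{\psi+\pi}=-\Phi_\psi$, we can choose $\psi$ with

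$$\langle\nabla\Phi_\psi(y),p\rangle=0,\qquad\Phi_\psi(y)\ge0.$$

Let $w=\nabla\Phi_\psi(y)/\|\nabla\Phi_\psi(y)\|$. For $x'\in\Omega\cap B_3(y)$, Taylor's formula gives

$$\langle\nabla\Phi_\psi(y),x'-y\rangle\le\Phi_\psi(x')-\Phi_\psi(y)+\frac9{2\ell}\le\frac5\ell.$$

Hence $\langle x'-y,w\rangle\le\varepsilon_0$. By Lemmas 4.2 and 2.2, the resulting $T$ is $0.95$-regular and

$$J(x')=E(x')\quad\text{for every }x'\in\Omega.$$

Now run a method with $N$ queries against the answers $E(\cdot)$. Its queries and output are independent of $\xi$. By (IV.5), these points and $0$ all lie in $\Omega$, except with probability at most $8(N+2)e^{-n\delta^2/4}$. For $c=\delta^2/10$, $N\le e^{cn}$ and large $n$, this is at most $e^{-cn}$.

Some fixed $\xi$ therefore has the same bound over the randomness of the method. For this $\xi$ we have $0\in\Omega$, so $d(0,S)\le2$. Outside the exceptional event, the run on $T$ coincides with the simulated run, and (II.2) gives $d(\hat x,S)\ge1/20$. ■

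Our last result shows that $0.95$ cannot be replaced by a number close to $1/2$. Thus Theorem 3.1 needs the variation of $g_k$, and Theorem 3.2 fails for the Euclidean norm.

**Theorem 4.2:** *Let $T$ be $0.52$-regular, and let $g_k=g$ for all $k$. If $y$ is a point of $J(x)$ nearest to $x$, then one of the 21 points*

$$x'=x+\frac{i}{20}(y-x),\qquad i=10,\dots,30,$$

*satisfies $h(x')\le0.994\,h(x)$. Consequently, a deterministic method succeeds with a number of queries independent of $n$ and $m$.*

*Proof:* If $y=x$ there is nothing to prove. By scaling we may assume $\|y-x\|=1$. Put $\tilde x=x+0.7(y-x)$, which is one of the listed points. Regularity provides $z\in T^{-1}(g(\tilde x)-g(y))$ with $\|z-y\|\le0.364$, and then $\bar x\in S$ with $\|\bar x-z\|\le0.156$. Let $b$ be the distance from $z$ to the line through $x$ and $y$.

If $b\ge0.32$, then $\langle z-y,y-x\rangle\le0.174$, and so $\|z-\tilde x\|\le0.572$. By (II.1),

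$$h(\tilde x)\le0.572+\tfrac{13}{12}\cdot0.364<0.97.$$

If $b<0.32$, then $\bar x$ is within $0.476$ of the line and within $0.52$ of $y$. One of the listed points $x'$ then satisfies $\|x'-\bar x\|\le(0.476^2+0.025^2)^{1/2}<0.477$. By (II.2), $h(x')\le0.477/0.48<0.994$.

Repeating this step from $x=0$ and using (II.2) proves the last assertion. ■
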